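\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\w}{\bm{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{{\sf T}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\ball}{\mathcal{B}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Privatized Graph Federated Learning:\\ The Optimal Error under Model Drift Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph federated learning, several servers, each with its own agents, cooperate over a graph to learn one model. The known error bound for its privatized version has a floor proportional to the noise variance, and this variance must grow with the number of iterations and with a data-dependent bound on the gradients. In this work, we determine the best possible error under the same modeling conditions. We give an algorithm whose entire communication is $\epsilon$-differentially private and whose error depends on the data only through the condition number and the drift between the agents' optimal models. It needs no prior bound on the model or on the gradients. We then show that no interactive protocol does better by more than a universal constant, even at the network centroid. In contrast, any scheme whose learned model is itself $\epsilon$-differentially private has unbounded worst-case error under these conditions.
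\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning \cite{mcmahan} trains a model on data that stays with its owners. The graph federated architecture of Rizk, Vlaski, and Sayed \cite{RVS} removes the reliance on one server by placing $P$ servers on a graph, each serving $K$ agents. The messages between servers leak information about the agents, so \cite{RVS} protects them with graph homomorphic perturbations \cite{VS}. The risks are assumed to be smooth and strongly convex, and each local minimizer is assumed to lie within a drift $\xi$ of the global minimizer $w^o$. For a step-size $\mu$ and a noise variance $\sigma_g^2$, Theorem 1, Corollary 1, and Theorem 2 of \cite{RVS} give a steady-state centroid mean-square error (MSE) of
\begin{equation}\label{eq:old}
O(\mu)+O(1)\sigma_g^2,\qquad\text{with}\qquad \sigma_g=\sqrt2\,\mu B_0\, i(i+1)/\epsilon
\end{equation}
for $\epsilon$-differential privacy over $i$ iterations. Convergence takes on the order of $1/\mu$ iterations, so the second term grows as the first is reduced. Moreover, the gradient bound $B_0$ depends on the initial point and on the optimal models. It is therefore a function of the private data, and it can be arbitrarily large.

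We ask what error is achievable when only the assumptions of \cite{RVS} are available. Let $M$ be the dimension, $\kappa$ the condition number, and $\beta\eqdef K\epsilon$. Define
\begin{equation}\label{eq:eta}
\eta=\eta(\epsilon)\eqdef\frac1P\times
\begin{cases}
M/\beta^2,&\beta\le1,\\
M/\beta,&1\le\beta\le M,\\
M^2/\beta^2,&\beta\ge M.
\end{cases}
\end{equation}
We show that, for $P\ge2$, $\kappa\ge2$, and $\epsilon\le\max\{1,M/8\}$, the optimal worst-case MSE is
\begin{equation}\label{eq:main}
\Theta\big(\xi^2\min\{1,\kappa^2\eta\}\big).
\end{equation}
The hidden constants are universal, and there are no logarithmic factors. Our algorithm attains \eqref{eq:main} at every server, and the lower bound holds even for the centroid. Two ideas give the upper bound. First, the servers publish only periodic functions of the local minimizers, from which each agent recovers a common reference point with the help of its own minimizer. This point is never published. Second, the gradients are perturbed across time scales in a way that removes the usual cost of composing many iterations.

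Several works address related questions. The follow-up \cite{RVS23} obtains a privacy loss that is linear in $i$ with high probability. It removes the floor in \eqref{eq:old} by using pairwise keys to cancel the noise at each receiver, which then sees the exact combination of its neighbours' models. The work \cite{decor} uses secrets shared along the edges to approach the accuracy of a trusted curator, and \cite{MF} optimizes the temporal correlation of Gaussian noise. Both assume bounded or clipped gradients. Closest to our privacy model are \cite{LR,Gao}, which give rates that are optimal up to logarithms for Lipschitz losses on a known bounded domain under approximate differential privacy; see also \cite{Auddy} for Gaussian differential privacy. Pure differential privacy is obtained in \cite{HMV,Xie,Kuru} by dividing the budget among the iterations. To our knowledge, none of these guarantees improves, uniformly under the assumptions of \cite{RVS}, on the error $\xi^2$ that is available without communication. Theorem~\ref{thm:public} below identifies the obstacle. We are also not aware of a published rate for pure privacy that is tight in all of $M,K,P,\epsilon,\kappa$, even when a bounded domain is given.

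We build on a number of known ideas. Computing a personal output from a private public signal is the billboard model of \cite{Hsu}, and \cite{Bie} removes range bounds by means of public data, which we do not have. Periodic encodings decoded with side information appear in quantization \cite{Boufounos,Mayekar}. Random Fourier features \cite{RR} were privatized in \cite{Chatalic} and decoded by gradient ascent in \cite{Belhadji}, and our one-bit and sign encodings follow \cite{DJW}. The optimizer is the restarted accelerated method of \cite{Lan,GL}, which was also used in \cite{LR}. The slow motion of averaged query points was exploited for privacy in \cite{ZTC}, and Laplace noise in the Haar basis is due to \cite{Privelet}. The first two lines of \eqref{eq:eta} are the rates of locally private mean estimation \cite{DJW,DR}. Our lower bound uses conditional independence given the transcript \cite{McGregor} and Fisher information \cite{BCO}, together with a new argument for the centroid.

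\section{Graph Federated Architecture}

We use the setting of \cite{RVS}. Agent $k$ of unit $p$ holds data $\{x_{p,k,n}\}_{n=1}^{N_{p,k}}$, and the network seeks
\begin{equation}
w^o\eqdef\argmin_{w\in\R^M}\frac1{PK}\sum_{p=1}^P\sum_{k=1}^KJ_{p,k}(w),\qquad
J_{p,k}(w)\eqdef\frac1{N_{p,k}}\sum_{n=1}^{N_{p,k}}Q_{p,k}(w;x_{p,k,n}).
\end{equation}
The minimizer of $J_{p,k}$ is $w^o_{p,k}$. Server $p$ ends with a model $\w_p$, and the centroid is $\w_c\eqdef\frac1P\sum_p\w_p$. A server can obtain averages of quantities held by its agents, for instance by secure aggregation \cite{Bonawitz}. The servers share public randomness but no secrets. They know the combination matrix $A$ and the constants $\nu,\delta,\xi$ of Section~\ref{sec:cond}, and we set $\kappa\eqdef\delta/\nu$. We write $\ball(w,R)$ for a closed Euclidean ball and $C$ for a universal constant whose value may change from line to line.

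If $\kappa^2\eta\ge1$, server $p$ sends nothing and sets $\w_p=\bar w_p\eqdef\frac1K\sum_kw^o_{p,k}$. Otherwise, the network runs the following three steps.

\emph{1) Alignment.} Let $d=\lceil\beta\rceil$, $Y=1+4d/\beta$, and $\tau=15\xi$. For each $p$ and each $j\le d$, draw public independent variables $\omega_{p,j}\sim\mathcal N(0,I_M)$ and $\phi_{p,j}$ uniform on $[0,2\pi]$. Given these, server $p$ draws independent $y_{p,j}\in\{-Y,Y\}$ with means
\begin{equation}\label{eq:bits}
\frac1K\sum_{k=1}^K\cos\big(\omega_{p,j}^\tran w^o_{p,k}/\tau+\phi_{p,j}\big).
\end{equation}
These bits are relayed to all servers and agents. They define the public function and map
\begin{equation}
F(w)\eqdef\frac2{Pd}\sum_{p,j}y_{p,j}\cos\big(\omega_{p,j}^\tran w/\tau+\phi_{p,j}\big),\qquad
\mathcal T(w)\eqdef w+\tau^2\nabla F(w).
\end{equation}
Each agent applies this map $r=\lceil\log_4(1/\eta)\rceil$ times and keeps the \emph{anchor}
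\begin{equation}\label{eq:anchor}
c_{p,k}\eqdef\proj_{\ball(w^o_{p,k},5\xi)}\big(\mathcal T^r(w^o_{p,k})\big).
\end{equation}

\emph{2) Adaptation and combination.} The network now learns a public offset from the anchors. Let
\begin{equation}
f_p(u)\eqdef\frac1K\sum_{k=1}^KJ_{p,k}(c_{p,k}+u),\qquad f\eqdef\frac1P\sum_{p=1}^Pf_p,\qquad\mathcal U\eqdef\ball(0,5\xi).
\end{equation}
There are $S=\lceil\log_8(1/(\kappa^2\eta))\rceil$ stages of $N$ iterations, where $N$ is the smallest power of two with $N^2\ge128\kappa$. Stage $s$ starts from $u_0=v_0=v^{(s-1)}$, with $v^{(0)}=0$. With $\theta_i=2/(i+1)$ and $\mu_i=i/(4\delta)$, it repeats for $i=1,\dots,N$:
\begin{align}
z_i&=(1-\theta_i)v_{i-1}+\theta_iu_{i-1},\label{eq:z}\\
u_i&=\proj_{\mathcal U}\Big(u_{i-1}-\frac{\mu_i}P\sum_{p=1}^P\bm\psi_{p,i}\Big),\label{eq:u}\\
v_i&=(1-\theta_i)v_{i-1}+\theta_iu_i,\label{eq:v}
\end{align}
and returns $v^{(s)}=v_N$. Here $\bm\psi_{p,i}$ is a privatized version of $\nabla f_p(z_i)$, specified below. Under Assumption~\ref{ass:adj}, the product of the matrices $(A-\lambda I)/(1-\lambda)$ over the distinct eigenvalues $\lambda\ne1$ of $A$ equals $\frac1P\mathbf1\mathbf1^\tran$. The average in \eqref{eq:u} therefore takes at most $P-1$ exchanges between neighbours \cite{SKM}.

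\emph{3) Output.} Server $p$ computes, and does not transmit,
\begin{equation}\label{eq:out}
\w_p=\proj_{\ball(\bar w_p,\xi)}\Big(\frac1K\sum_{k=1}^Kc_{p,k}+v^{(S)}\Big).
\end{equation}

It remains to specify $\bm\psi_{p,i}$. Stage $s$ has the budget $\epsilon_s\eqdef2^{s-S}\epsilon/4$, and we set $\beta_s\eqdef K\epsilon_s$ and $B\eqdef10\delta\xi$. Fresh randomness is used in each stage and at each server.

\emph{Multiscale perturbations, used if $\beta_s\ge M$.} Let $\{h_I\}$ be the orthonormal Haar basis of $\R^N$. It consists of the constant vector $h_0$ and the vectors $h_{j,l}$, for $0\le j<\log_2N$ and $1\le l\le2^j$. The vector $h_{j,l}$ is supported on the $l$th block of length $N2^{-j}$ and takes opposite values on the two halves of that block. With $\alpha_0=1$, $\alpha_{j,l}=2^{-j/3}$, and $b=340\sqrt N B/\beta_s$, we set
\begin{equation}\label{eq:multi}
\bm\psi_{p,i}=\nabla f_p(z_i)+\bm g_{p,i},\qquad
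\bm g_{p,i}=b\sum_I\alpha_Ih_I(i)\,\bm\zeta_{p,I}+b\sqrt M\,\bm n_{p,i}.
\end{equation}
The vectors $\bm\zeta_{p,I}\in\R^M$ have density proportional to $e^{-\|\zeta\|}$, the $\bm n_{p,i}$ are standard Gaussian, and all are independent.

\emph{Sketched perturbations, used if $\beta_s<M$.} Let $d_s=\lceil\beta_s\rceil$. Each server has $d_s$ slots per iteration, and independent public coins activate each slot with probability $1/N$. Suppose the $l$th active slot of server $p$ in the stage falls in iteration $i$. With a fresh public $\omega_l\sim\mathcal N(0,I_M)$ and $G_k=\nabla J_{p,k}(c_{p,k}+z_i)$, the server releases
\begin{equation}\label{eq:sketch}
m_l=\frac1K\sum_{k=1}^K\|G_k\|\sign(\omega_l^\tran G_k)+{\rm Lap}(0,b_l),\qquad
b_l=\frac{2B(d_s+l-1)(d_s+l)}{d_s\beta_s}.
\end{equation}
Then $\bm\psi_{p,i}=\sqrt{\pi/2}\,(N/d_s)\sum_lm_l\omega_l$, where the sum runs over its active slots in iteration $i$.

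\section{Performance Analysis}

We first show that the anchors agree, and then bound the error of the recursion that follows.

\subsection{Modeling Conditions}\label{sec:cond}

We impose the three assumptions of \cite{RVS} and no others.

\begin{assumption}[\textbf{Combination matrix}]\label{ass:adj}
The graph is connected, and $A$ is symmetric and doubly stochastic with spectral radius $\rho(A-\frac1P\mathbf1\mathbf1^\tran)<1$.
\end{assumption}

\begin{assumption}[\textbf{Convexity and smoothness}]\label{ass:fct}
Each $J_{p,k}$ is $\nu$-strongly convex. Each $Q_{p,k}(\cdot;x)$ is convex and has a $\delta$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[\textbf{Model drifts}]\label{ass:mod}
For some $\xi>0$ and all $p,k$, we have $\|w^o-w^o_{p,k}\|\le\xi$.
\end{assumption}

These conditions say nothing about the location of $w^o$. In the lemmas below we take $\kappa^2\eta<1$, since otherwise the three steps are not run.

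\subsection{Anchor Agreement}

The mean of $F$ is a mixture of Gaussian bumps centered at the local minimizers. Although $F$ oscillates far from $w^o$, it is likely to be strongly concave on a ball around $w^o$, and every agent starts inside that ball.

\begin{lemma}[\textbf{Anchor disagreement}]\label{lem:anchor}
Under Assumptions \ref{ass:fct} and \ref{ass:mod}, there is an event $\mathcal G$, determined by the alignment step, with $\Prob(\mathcal G)\ge1-C\eta$. On $\mathcal G$, there is a point $c$ such that the minimizer $u^o$ of $f$ over $\R^M$ lies in $\mathcal U$ and
\begin{equation}
\max_{p,k}\|c_{p,k}-c\|\le\xi\sqrt\eta,\qquad\|c+u^o-w^o\|\le\kappa\xi\sqrt\eta.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:anchor}.
\end{proof}

The anchors also yield a gradient bound that, unlike $B_0$ in \eqref{eq:old}, does not depend on the data.

\begin{lemma}[\textbf{Bounded and slowly varying gradients}]\label{lem:grad}
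Under Assumption \ref{ass:fct} alone, and for arbitrary values of the messages, the vectors $G_i=\nabla J_{p,k}(c_{p,k}+z_i)$ within a stage satisfy $\|G_i\|\le B$ and $\|G_{i+1}-G_i\|\le4B/i$.
\end{lemma}
\begin{proof}
All iterates lie in $\mathcal U$, so \eqref{eq:anchor} gives $\|c_{p,k}+z_i-w^o_{p,k}\|\le10\xi$. Also, $z_{i+1}-z_i=\theta_{i+1}(u_i-v_i)+\theta_i(u_i-u_{i-1})$ has norm at most $40\xi/i$. Both claims follow from the Lipschitz condition.
\end{proof}

\subsection{Network Centroid Convergence}

Define the gradient noise $\bm e_i\eqdef\frac1P\sum_p\bm\psi_{p,i}-\nabla f(z_i)$. In the next two lemmas, expectations are conditional on everything that precedes stage $s$.

\begin{lemma}[\textbf{Moments of the gradient noise}]\label{lem:noise}
Under Assumption \ref{ass:fct}, there is a filtration $\{\mathcal F_i\}$ to which $u_i$ and $v_i$ are adapted such that, with $\sigma^2=CB^2\eta(\epsilon_s)$,
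\begin{equation}\label{eq:moments}
\sum_{i=1}^N\E\|\bm e_i\|^2\le N^2\sigma^2,\qquad
\sum_{i=1}^N\E\big\|\E\{\bm e_i|\mathcal F_{i-1}\}\big\|^2\le N\sigma^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

The two terms of $\bm g_{p,i}$ have different roles. The Laplace term provides privacy, but it is correlated in time and could bias the recursion. The Gaussian term is there for accuracy: it makes the Laplace term hard to predict from the past, which gives the second bound in \eqref{eq:moments}.

\begin{lemma}[\textbf{Contraction over one stage}]\label{lem:stage}
Under Assumption \ref{ass:fct}, if $u^o\in\mathcal U$, then
\begin{equation}
\E\|v^{(s)}-u^o\|^2\le\tfrac18\|v^{(s-1)}-u^o\|^2+C\kappa^2\xi^2\eta(\epsilon_s).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:stage}.
\end{proof}

\begin{theorem}[\textbf{Individual and centroid MSE}]\label{thm:mse}
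Under Assumptions \ref{ass:adj}--\ref{ass:mod}, for every $\epsilon>0$,
\begin{equation}\label{eq:upper}
\E\|\w_c-w^o\|^2\le\max_p\E\|\w_p-w^o\|^2\le C\xi^2\min\{1,\kappa^2\eta\}.
\end{equation}
The algorithm uses at most one broadcast of $\lceil K\epsilon\rceil$ bits per server and $O\big(\sqrt\kappa\log(2+1/(\kappa^2\eta))\big)$ network averages.
\end{theorem}
\begin{proof}
The first inequality is Jensen's. Since $\|\bar w_p-w^o\|\le\xi$, the case $\kappa^2\eta\ge1$ is immediate. Suppose $\kappa^2\eta<1$. The function $\epsilon^2\eta(\epsilon)$ is nondecreasing, so $\eta(\epsilon_s)\le16\cdot4^{S-s}\eta$. Iterating Lemma \ref{lem:stage} gives
\begin{equation}
\E\{\|v^{(S)}-u^o\|^2\,|\,\mathcal G\}\le25\xi^28^{-S}+C\kappa^2\xi^2\eta\sum_{s=1}^S2^{s-S}\le C\kappa^2\xi^2\eta
\end{equation}
whenever $\Prob(\mathcal G)>0$. The ball in \eqref{eq:out} contains $w^o$, so the projection does not increase the error. By Lemma \ref{lem:anchor}, on $\mathcal G$ we have $\|\w_p-w^o\|\le\|v^{(S)}-u^o\|+2\kappa\xi\sqrt\eta$. Outside $\mathcal G$ the error is at most $2\xi$, which contributes at most $C\xi^2\eta$ to the MSE. The number of averages is $NS$, and $N^2<512\kappa$.
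\end{proof}

In contrast with \eqref{eq:old}, neither the error nor the number of iterations depends on the distance from an initial point to $w^o$. The error is also independent of the graph, and it vanishes as $K$, $P$, or $\epsilon$ grows.

\section{Privacy Analysis}

The \emph{transcript} $\Pi$ consists of the public randomness and all messages exchanged between servers.

\begin{definition}[\textbf{$\epsilon$-Differential privacy}]\label{def:dp}
An algorithm is $\epsilon$-differentially private if $\Prob(\Pi\in\mathcal E)\le e^\epsilon\,\Prob'(\Pi\in\mathcal E)$ for every measurable set $\mathcal E$. Here $\Prob$ and $\Prob'$ refer to any two collections of datasets that satisfy Assumption \ref{ass:fct} and differ in the dataset of one agent.
\end{definition}

As in \cite{RVS}, the whole dataset of an agent is protected on the links between servers. Our definition covers all links and all iterations at once. It does not rely on Assumption \ref{ass:mod}, so it also protects an agent whose data is very different from everyone else's.

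\begin{theorem}[\textbf{Privacy of the algorithm}]\label{thm:priv}
The algorithm is $\epsilon$-differentially private. For an agent of unit $p$, this remains true if the data and the private randomness of all other units are revealed.
\end{theorem}
\begin{proof}
See Appendix \ref{app:priv}.
\end{proof}

To show that \eqref{eq:upper} cannot be improved, we consider general \emph{protocols}. A protocol sends any finite number of messages. Each message is drawn from a distribution that depends only on the data of the sending unit and on the transcript so far. Each $\w_p$ is then drawn from a distribution that depends only on the data of unit $p$ and on $\Pi$. Servers with private random states fit this description, because given the data and the transcript these states are independent and can be redrawn locally. An algorithm that runs forever is covered at each iteration. A protocol may know the loss functions.

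\begin{theorem}[\textbf{Lower bound on the centroid MSE}]\label{thm:lower}
Let $P\ge2$, $\kappa\ge2$, and $0<\epsilon\le\max\{1,M/8\}$. There is a loss function such that every $\epsilon$-differentially private protocol has
\begin{equation}
\E\|\w_c-w^o\|^2\ge C^{-1}\xi^2\min\{1,\kappa^2\eta\}
\end{equation}
for some collection of datasets that satisfies Assumptions \ref{ass:fct} and \ref{ass:mod}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Lower bounds for mean estimation do not imply this result. For quadratic risks with a common Hessian, the centroid of the $\bar w_p$ equals $w^o$ without any communication. The proof instead makes $w^o$ a nonlinear function of the average data, which a sum of local outputs cannot follow.

\begin{corollary}[\textbf{Optimal privacy--accuracy trade-off}]
Under Assumptions \ref{ass:adj}--\ref{ass:mod} and the conditions of Theorem \ref{thm:lower}, the smallest worst-case MSE of an $\epsilon$-differentially private protocol is given by \eqref{eq:main}. This holds both for the centroid and for the worst server.
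\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:mse}, \ref{thm:priv}, and \ref{thm:lower}.
\end{proof}

The following consequence of the standard group privacy argument \cite{HT} explains why the anchors must stay unpublished.

\begin{theorem}[\textbf{Private models have unbounded error}]\label{thm:public}
Take the loss $\frac\nu2\|w-x\|^2$ with $x\in\R^M$. Suppose a model $\w$ is itself $\epsilon$-differentially private, or R\'enyi differentially private of some order $\alpha>1$ with a finite parameter $\epsilon$. Then the supremum of $\E\|\w-w^o\|^2$ under Assumptions \ref{ass:fct} and \ref{ass:mod} is infinite.
\end{theorem}
\begin{proof}
Let $\Prob_x$ refer to the collection in which every agent holds $x$, so that $w^o=x$ and there is no drift. Choose $R$ with $\Prob_0(\|\w\|\le R)\ge1/2$. For collections that differ in one agent, $\Prob(\mathcal E)\le e^\epsilon\Prob'(\mathcal E)$ in the pure case and $\Prob(\mathcal E)\le(e^\epsilon\Prob'(\mathcal E))^{(\alpha-1)/\alpha}$ in the R\'enyi case \cite{Mironov}. Changing the $PK$ agents one at a time gives $\Prob_x(\|\w\|\le R)\ge p_0$, where $p_0>0$ does not depend on $x$. The MSE is then at least $p_0(\|x\|-R)^2$ for $\|x\|>R$.
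\end{proof}

Theorem \ref{thm:public} applies to a trusted curator, and to every scheme that computes its model from a private transcript. It also bears on \cite{RVS}, where the centroid differs from the average of the transmitted messages by noise of fixed variance. If that transcript is made private for all data, for example by clipping, then the worst-case centroid MSE is infinite at every iteration.

\section{Conclusion}

We determined, up to universal constants, the MSE achievable by differentially private graph federated learning under smoothness, strong convexity, and bounded drift. Because the agents' own minimizers locate the solution, no bound on the model or the gradients is needed. The result concerns a new algorithm, which uses exact local gradients and minimizers in place of the sampled local steps of \cite{RVS}, and we did not optimize its constants. The lower bound assumes that the servers share no secret keys. It remains open whether \eqref{eq:main} can be attained without knowing $\xi$.

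\appendices

\section{Secondary Result: A Uniform Bound on Random Hessians}

\begin{lemma}[\textbf{Random Fourier Hessians}]\label{lem:hess}
Let $n\ge M$, and let $\omega_1,\dots,\omega_n$ be independent standard Gaussian vectors in $\R^M$. Let the real numbers $\phi_j$ be arbitrary, possibly depending on the $\omega_j$. Let $\varsigma_j$ be independent uniform signs, independent of all these. Then
\begin{equation}
X\eqdef\sup_{\|u\|\le1,\,\|v\|\le1}\Big|\sum_{j=1}^n\varsigma_j(\omega_j^\tran u)^2\cos(\omega_j^\tran v+\phi_j)\Big|
\quad\text{satisfies}\quad\E X^4\le C(nM)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ have rows $\omega_j^\tran$, and define a norm on $\R^n$ by
\[
\|z\|_*\eqdef\min_{z=z'+z''}\big\{n^{-1/6}\|z'\|_6+M^{-1/2}\|z''\|_2\big\}.
\]
Put $\Gamma\eqdef1+\sup_{\|u\|\le1}\|\Omega u\|_*$. For a unit vector $u$, we have $\E\|\Omega u\|_*\le15^{1/6}<2$. The norm is $M^{-1/2}$-Lipschitz, so Gaussian concentration gives $\Prob(\|\Omega u\|_*>2+t)\le e^{-Mt^2/2}$. A $\frac12$-net of the sphere with at most $5^M$ points then gives $\Prob(\Gamma>5+2t)\le(5e^{-t^2/2})^M$. Hence each moment of $\Gamma$ is bounded by a universal constant.

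Now condition on $\Omega$ and the $\phi_j$. For $\|u\|\le1$, write $z=\Omega u=z'+z''$ with $\|z'\|_6\le\Gamma n^{1/6}$ and $\|z''\|_2\le\Gamma\sqrt M$. Let $t_0=(n/M)^{1/4}$ and $\bar z_j(u)=\min\{|z_j|,t_0\}$. Then
\[
\|\bar z(u)\|_6\le\|z'\|_6+(t_0^4\|z''\|_2^2)^{1/6}\le2\Gamma n^{1/6}.
\]
If $|z_j|>t_0$, then either $|z_j''|\ge|z_j|/2$ or $|z_j'|\ge|z_j|/2>t_0/2$. Therefore
\begin{equation}\label{eq:rem}
\sum_j\big(z_j^2-\bar z_j(u)^2\big)\le4\|z''\|_2^2+64\|z'\|_6^6/t_0^4\le68\Gamma^6M.
\end{equation}
For any $\|e\|\le1$, decompose $\Omega e=e'+e''$ in the same way. With entrywise products, H\"older's inequality gives
\[
\|\bar z(u)^2\,\Omega e\|_2\le\|\bar z(u)\|_6^2\|e'\|_6+t_0^2\|e''\|_2\le5\Gamma^3\sqrt n,
\qquad\|\Omega e\|_2\le2\Gamma\sqrt n.
\]
Define $a_j(u,v)=\bar z_j(u)^2\cos(\omega_j^\tran v+\phi_j)$. We have
\[
|a_j(u,v)-a_j(\hat u,\hat v)|\le\big(\bar z_j(u)+\bar z_j(\hat u)\big)|\omega_j^\tran(u-\hat u)|+\bar z_j(u)^2|\omega_j^\tran(v-\hat v)|.
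\]
Since $\bar z_j\le1+\bar z_j^2$, the map $a$ is Lipschitz into $(\R^n,\|\cdot\|_2)$ with constant $L=C\Gamma^3\sqrt n$, and $a(0,0)=0$. The process $\varsigma^\tran a(u,v)$ thus has sub-Gaussian increments of scale $L$ on a product of two unit balls in $\R^M$. For such a process, Dudley's inequality \cite[Thm.~8.1.6]{Vershynin} bounds the supremum of its absolute value by $CL(\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. Together with \eqref{eq:rem} and $M\le n$, this bounds the conditional fourth moment of $X$ by $C\Gamma^{24}(nM)^2$. Taking the expectation completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}

Let $n=Pd$ and $\eta_1\eqdef M/(P\min\{\beta,\beta^2\})$. If $\beta\le M$, then $\eta_1=\eta$. Otherwise $\eta_1^2=\eta/P$. Since $\eta<1$, in both cases $\eta_1^2\le\eta<1$. In particular, $n\ge M/\eta_1\ge M$. We have $Y\le9$ if $\beta\ge1$ and $Y\le5/\beta$ if $\beta<1$, so $Y^2M/n\le81\eta_1$.

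Put $\widetilde F(v)=F(w^o+\tau v)$ and $v_{p,k}=(w^o_{p,k}-w^o)/\tau$, so that $\|v_{p,k}\|\le1/15$. Averaging over the bits, then the phases, and then the frequencies gives
\begin{equation}
\overline F(v)\eqdef\E\widetilde F(v)=\frac1{PK}\sum_{p,k}e^{-\|v-v_{p,k}\|^2/2}.
\end{equation}
Hence $\|\nabla\overline F(0)\|\le1/15$. The Hessian of $e^{-\|z\|^2/2}$ is $e^{-\|z\|^2/2}(zz^\tran-I)$, which is within $\frac32\|z\|^2$ of $-I$. It follows that $\|I+\nabla^2\overline F(v)\|\le1/6$ for $\|v\|\le4/15$.

Let $\mathcal G$ be the event $Z\le1/15$, where
\[
Z\eqdef\|\nabla(\widetilde F-\overline F)(0)\|+\sup_{\|v\|\le1}\|\nabla^2(\widetilde F-\overline F)(v)\|.
\]
The $n$ summands of $\widetilde F$ are independent. By symmetrization, $\E Z^4$ is at most $16$ times the same quantity with the centering removed and the summands multiplied by independent uniform signs. Since $|y_{p,j}|=Y$, these signs absorb the signs of the $y_{p,j}$. Lemma \ref{lem:hess} then handles the Hessian term. For the gradient term, we use
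\[
\E\Big\|\sum_j\varsigma_j\sin(\cdot)\,\omega_j\Big\|^4\le3\,\E\Big(\sum_j\|\omega_j\|^2\Big)^2\le9(nM)^2.
\]
Thus $\E Z^4\le C(Y^2M/n)^2\le C\eta$, and Markov's inequality gives $\Prob(\mathcal G)\ge1-C\eta$.

On $\mathcal G$, the Jacobian $I+\nabla^2\widetilde F$ of $\mathcal T$ has norm at most $1/2$ on $\ball(w^o,4\xi)$, and $\|\mathcal T(w^o)-w^o\|=\tau\|\nabla\widetilde F(0)\|\le2\xi$. So $\mathcal T$ maps this ball into itself and contracts distances by $1/2$. The ball contains every $w^o_{p,k}$, and therefore the projection in \eqref{eq:anchor} is inactive. With $c=\mathcal T^r(w^o)$, we obtain
\[
\|c-w^o\|\le4\xi,\qquad\|c_{p,k}-c\|\le2^{-r}\xi\le\xi\sqrt\eta.
\]
Finally, $\sum_{p,k}\nabla J_{p,k}(w^o)=0$ and the Lipschitz condition give $\|\nabla f(w^o-c)\|\le\delta\xi\sqrt\eta$. Since $f$ is $\nu$-strongly convex, $\|u^o-(w^o-c)\|\le\kappa\xi\sqrt\eta\le\xi$. In particular, $\|u^o\|\le5\xi$. \qed

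\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

\emph{Multiscale perturbations.} We can generate $\bm\zeta_{p,I}$ as $\sqrt{\chi_{p,I}}$ times an independent standard Gaussian vector, where $\chi_{p,I}$ is chi-square with $M+1$ degrees of freedom. Indeed, this mixture has density proportional to
\[
\int_0^\infty t^{-1/2}e^{-t/2-\|\zeta\|^2/(2t)}dt=\sqrt{2\pi}\,e^{-\|\zeta\|}.
\]
Let $\mathcal F_i$ be generated by all the $\chi_{p,I}$ of the stage and by $\bm e_1,\dots,\bm e_i$. Given $\mathcal F_0$, the $M$ coordinate sequences of $\bm e_i=\frac1P\sum_p\bm g_{p,i}$ are independent centered Gaussian vectors in $\R^N$. Each has covariance
\begin{equation}
\frac{b^2M}P(I_N+D),\qquad D=\sum_I\alpha_I^2\Big(\frac1{PM}\sum_p\chi_{p,I}\Big)h_Ih_I^\tran.
\end{equation}
Since $\E\chi_{p,I}\le2M$ and $\E\chi_{p,I}^2\le8M^2$, we have
\[
\E\tr D\le2N,\qquad\E\tr D^2\le8\Big(1+\sum_{j\ge0}2^{-j/3}\Big)\le48.
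\]
The first of these gives $\sum_i\E\|\bm e_i\|^2\le3Nb^2M^2/P$.

For a centered Gaussian vector with covariance $I_N+D$, let $\rho_i$ be the variance of the $i$th entry given the earlier ones. Then $\prod_i\rho_i=\det(I_N+D)$. Using $\rho_i-1\ge\log\rho_i$ and $D\succeq0$, the variances of the conditional means add up to
\begin{equation}
N+\tr D-\sum_i\rho_i\le\tr D-\log\det(I_N+D)\le\tfrac12\tr D^2.
\end{equation}
Hence $\sum_i\E\|\E\{\bm e_i|\mathcal F_{i-1}\}\|^2\le24b^2M^2/P$. Both bounds in \eqref{eq:moments} follow from $b^2M^2/P=340^2NB^2\eta(\epsilon_s)$.

\emph{Sketched perturbations.} Let $\mathcal F_i$ be generated by the randomness used in the first $i$ iterations, and order the $Pd_s$ slots of iteration $i$. Recall that $\E\{\|G\|\sign(\omega^\tran G)\,\omega\}=\sqrt{2/\pi}\,G$. Given everything before it, a slot of server $p$ therefore contributes to $\bm\psi_{p,i}$ a term with mean $\nabla f_p(z_i)/d_s$. By Lemma \ref{lem:grad}, its second moment is at most
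\[
\frac\pi2\,\frac{NM}{d_s^2}\,(B^2+2b_l^2),
\]
where $l-1$ is the number of earlier active slots of that server. This number is at most a binomial variable with mean $d_s\ge1$, whose fourth moment is at most $15d_s^4$. Hence $\E b_l^2\le CB^2d_s^2/\beta_s^2$. The centered terms are martingale differences, so $\E\{\bm e_i|\mathcal F_{i-1}\}=0$ and
\begin{equation}
\E\|\bm e_i\|^2\le CNB^2\frac MP\Big(\frac1{d_s}+\frac{d_s}{\beta_s^2}\Big)\le CNB^2\eta(\epsilon_s).
\end{equation}
Summing over $i$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:stage}}\label{app:stage}

Let $\Lambda_i=i(i+1)/(8\delta)$, so that $\Lambda_i=\Lambda_{i-1}+\mu_i$, $\theta_i=\mu_i/\Lambda_i$, and $\delta\Lambda_i\theta_i^2\le1/2$. Since $v_i-z_i=\theta_i(u_i-u_{i-1})$, smoothness at $z_i$ followed by convexity gives
\[
\Lambda_if(v_i)\le\Lambda_{i-1}f(v_{i-1})+\mu_if(u^o)+\mu_i\nabla f(z_i)^\tran(u_i-u^o)+\tfrac14\|u_i-u_{i-1}\|^2.
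\]
Since $u^o\in\mathcal U$, the projection in \eqref{eq:u} gives
\[
\mu_i(\nabla f(z_i)+\bm e_i)^\tran(u_i-u^o)\le\tfrac12\|u_{i-1}-u^o\|^2-\tfrac12\|u_i-u^o\|^2-\tfrac12\|u_i-u_{i-1}\|^2.
\]
Define $\Phi_i\eqdef\Lambda_i(f(v_i)-f(u^o))+\frac12\|u_i-u^o\|^2$. Combining the two inequalities and applying Young's inequality,
\begin{equation}
\Phi_i\le\Phi_{i-1}+\mu_i^2\|\bm e_i\|^2-\mu_i\bm e_i^\tran(u_{i-1}-u^o).
\end{equation}
Let $\Phi^\star=\max_{0\le i\le N}\E\Phi_i$, which is finite. In expectation, the $\bm e_i$ in the last term may be replaced by $\E\{\bm e_i|\mathcal F_{i-1}\}$. Summing and using the Cauchy--Schwarz inequality with \eqref{eq:moments}, we get
\[
\Phi^\star\le\Phi_0+\mu_N^2N^2\sigma^2+\mu_NN\sigma\sqrt{2\Phi^\star}\le\Phi_0+2\mu_N^2N^2\sigma^2+\tfrac12\Phi^\star.
\]
Thus $\Phi^\star\le\|u_0-u^o\|^2+N^4\sigma^2/(4\delta^2)$. By strong convexity, $\Phi_N\ge N^2\|v_N-u^o\|^2/(16\kappa)$. Since $128\kappa\le N^2<512\kappa$, we conclude that
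\[
\E\|v_N-u^o\|^2\le\tfrac18\|u_0-u^o\|^2+2048\,\sigma^2/\nu^2.
\]
Substituting $\sigma^2=C\delta^2\xi^2\eta(\epsilon_s)$ gives the claim. \qed

\section{Proof of Theorem \ref{thm:priv}}\label{app:priv}

Suppose agent $k$ of unit $p$ changes its dataset. Condition on the public randomness and on the private randomness of the other units. The transcript is then a fixed function of the values released by server $p$. For given values of these releases, the points $z_i$ and the anchors of all other agents are the same under both collections. It suffices to bound the ratio of the conditional densities of the releases in each step, given the earlier steps.

\emph{Alignment.} The mean \eqref{eq:bits} lies in $[-1,1]$ and changes by at most $2/K$. The probability of either value of $y_{p,j}$ therefore changes by a factor of at most $1+2/(K(Y-1))=1+\epsilon/(2d)$. The $d$ bits together cost at most $\epsilon/2$.

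\emph{Sketched stages.} By Lemma \ref{lem:grad}, the average in \eqref{eq:sketch} changes by at most $2B/K$. The stage costs at most
\[
\sum_{l\ge1}\frac{2B}{Kb_l}=\epsilon_s\sum_{l\ge1}\frac{d_s}{(d_s+l-1)(d_s+l)}=\epsilon_s.
\]

\emph{Multiscale stages.} Let $q$ be the joint density of $(\bm g_{p,i})_{i\le N}$. The point $z_i$ depends only on earlier releases, so the map from the noise to $(\bm\psi_{p,i})_{i\le N}$ is a triangular shift that preserves volume. The releases thus have density $q\big((\psi_i-\nabla f_p(z_i))_{i\le N}\big)$. Changing the dataset shifts the argument of $q$ by a sequence $\Delta_i$. By Lemma \ref{lem:grad},
\[
\|\Delta_i\|\le2B/K,\qquad\|\Delta_{i+1}-\Delta_i\|\le8B/(Ki).
\]
Let $\widehat\Delta_I=\sum_ih_I(i)\Delta_i$. Then $\|\widehat\Delta_0\|\le2\sqrt NB/K$. In the $l$th block of length $n=N2^{-j}$, two entries at distance $n/2$ differ by at most $8B/(Kl)$. For $l=1$ this follows from the first bound. For $l\ge2$ it follows from the second, since all indices in the block exceed $ln/2$. Hence $\|\widehat\Delta_{j,l}\|\le4\sqrt n\,B/(Kl)$, and
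\begin{equation}
\sum_I\frac{\|\widehat\Delta_I\|}{b\alpha_I}\le\frac{\sqrt NB}{Kb}\Big(2+4\sum_{j\ge0}(1+j)2^{-j/6}\Big)\le\frac{340\sqrt NB}{Kb}=\epsilon_s.
\end{equation}
The Laplace term in \eqref{eq:multi} has density proportional to $\exp(-\sum_I\|\widehat g_I\|/(b\alpha_I))$. The shift changes this density by a factor of at most $e^{\epsilon_s}$ at every point. The same holds after convolution with the Gaussian term, that is, for $q$.

The total cost is at most $\epsilon/2+\sum_s\epsilon_s\le\epsilon$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Step 1: The data.} Let $n=\lfloor P/2\rfloor\ge P/3$. The first $n$ units form group 1, and the next $n$ form group 2. In each of these units, $k_0$ agents hold the same single sample $x_p\in\{-1,1\}^M$, where $1\le k_0\le K$ is chosen below. All other agents hold the sample $0$. Let $U$ and $W$ be the averages of the $x_p$ over the two groups. The average sample over all agents is $q(U+W)$, where $q=nk_0/(PK)\ge k_0/(3K)$.

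Take as reference measure the law of $\Pi$ when the distribution of each message is averaged over the sender's $x_p$. The density of $\Pi$ then factors as $\prod_pL_p(\Pi|x_p)$. Consequently, units or groups that are independent a priori remain independent given $\Pi$, together with their outputs. By group privacy, almost surely $L_p(\Pi|x)\le e^{m}L_p(\Pi|x')$ for all $x,x'$, where $m=k_0\epsilon$.

Suppose the $x_p$ are independent, with independent coordinates. The posterior of $x_p$ is the prior tilted by $\log L_p$, whose range is at most $m$. Its Kullback--Leibler divergence ${\sf K}$ from the prior is therefore at most $m$. It is also at most $m^2/8$, because ${\sf K}=\int_0^1t\,{\rm Var}_t(\log L_p)\,dt$, where ${\rm Var}_t$ refers to the tilt by $t\log L_p$. Let $\Delta=\E\{x_p|\Pi\}-\E x_p$. The variational formula for ${\sf K}$ and Hoeffding's lemma give $\lambda^\tran\Delta\le{\sf K}+\|\lambda\|^2/2$ for all $\lambda$. Taking $\lambda=\Delta$, we get
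\begin{equation}\label{eq:post}
\|\E\{x_p|\Pi\}-\E x_p\|^2\le\min\{2m,m^2/4\}.
\end{equation}

\emph{Step 2: Uncertainty left by the transcript.} Given $\Pi$, draw an independent copy of the data and outputs from their conditional law, and mark it with primes. Let $j$ be an independent uniform coordinate. We claim that there are $k_0$, $a>0$, and a prior with independent groups, all depending only on $(M,K,P,\epsilon)$, such that for every private protocol
\begin{equation}\label{eq:claim}
\Prob\big(|U_j-U_j'|\ge a,\ |W_j-W_j'|\ge a\big)\ge\frac1C,\qquad
\E U_j^2=\E W_j^2\le Ca^2,\qquad(qa)^2\ge\frac{\min\{1,\eta\}}C.
\end{equation}

\emph{Case A: $P\min\{1,\eta\}\le10^9$.} Take the $x_p$ independent and uniform, and let
\[
k_0=\min\big\{K,\lfloor\max\{1,M/8\}/\epsilon\rfloor\big\}\ge1,\qquad a=\frac1{2\sqrt n}.
\]
Then $m\le\max\{1,M/8\}$, and \eqref{eq:post} gives $\|\E\{x_p|\Pi\}\|^2\le M/4$. By Markov's inequality, for almost every $\Pi$, at least a third of the coordinates satisfy $\sum_{p\le2n}(\E\{x_{p,j}|\Pi\})^2\le3n/4$.

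Fix such a coordinate and condition on $\Pi$. Then $n(U_j-U_j')$ is a sum of independent symmetric variables bounded by $2$. Its variance $V$ is at least $n/2$, and its fourth moment is at most $3V^2+4V\le11V^2$. The Paley--Zygmund inequality gives $|U_j-U_j'|\ge a$ with probability at least $1/44$. The same holds, independently, for $W$. This proves the first part of \eqref{eq:claim}, and the second holds since $\E U_j^2=4a^2$. For the third, $k_0/K\ge\min\{1,M/(16\beta)\}$ and $\min\{1,M^2/\beta^2\}=\min\{1,P\eta\}$. Hence $(qa)^2\ge\min\{1/P,\eta\}/C$, which suffices in this case.

\emph{Case B: $P\min\{1,\eta\}>10^9$.} Here $\beta<M$, so $\eta=M/(P\min\{\beta,\beta^2\})$. Let $k_0=K$, $\gamma=\min\{1,\sqrt\eta\}/100$, and $a=\gamma/20$. Draw $\vartheta$ and $\widetilde\vartheta$ independently and uniformly from $[-\gamma,\gamma]^M$. Given these, let all $x_{p,j}$ be independent, with mean $\vartheta_j$ in group 1 and $\widetilde\vartheta_j$ in group 2.

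For fixed $(\vartheta,\widetilde\vartheta)$, the score of $\Pi$ with respect to $\vartheta_j$ is
\[
\sum_{p\le n}\frac{\E\{x_{p,j}-\vartheta_j\,|\,\Pi,\vartheta,\widetilde\vartheta\}}{1-\vartheta_j^2}.
\]
Its terms are orthogonal, because the $x_p$ are independent both before and after conditioning on $\Pi$. By \eqref{eq:post}, the Fisher informations $\mathcal I_j$ therefore satisfy $\sum_j\mathcal I_j\le2P\min\{\beta,\beta^2\}=2M/\eta$.

The derivative of the density of $\Pi$ in $\vartheta_j$ has $L^1$ norm at most $\sqrt{\mathcal I_j}$. We integrate over $\vartheta_j\in[-\gamma,\gamma]$ and average over the other parameters. This shows that the laws of $\Pi$ given any two values of $\vartheta_j$ are within $\gamma\E\sqrt{\mathcal I_j}$ in total variation. The law of $(\vartheta_j,\Pi)$ is then within the same distance of the product of its marginals. The average of this distance over $j$ is at most $\gamma\sqrt{2/\eta}<0.015$. Since the posterior copy $\vartheta'$ is generated from $\Pi$ alone,
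\[
\Prob(|\vartheta_j-\vartheta_j'|\le\gamma/10)\le0.1+0.015.
\]
By Chebyshev's inequality, $\Prob(|U_j-\vartheta_j|>\gamma/40)\le1600/(n\gamma^2)<0.05$, and likewise for the primed variables. Thus $|U_j-U_j'|\ge a$ fails with probability less than $1/4$. The same is true for $W$, which proves the first part of \eqref{eq:claim}. The other two parts follow from $\E U_j^2\le\gamma^2+1/n\le2\gamma^2$ and $q\ge1/3$.

\emph{Step 3: The loss.} By \eqref{eq:claim} and Markov's inequality, there is a universal $C_0\ge1$ such that the following event $\mathcal E$ has probability at least $1/C$: both differences in \eqref{eq:claim} are at least $a$, and $|U_j|,|U_j'|,|W_j|,|W_j'|\le C_0a$. Set
\[
R=2C_0qa,\qquad H=\min\{\kappa-1,1/R\},\qquad\varrho=\frac{\xi}{3\sqrt M}.
\]
Define $\varphi$ by $\varphi(0)=0$, with $\varphi'(t)=1+H(t+R)/(2R)$ for $|t|\le R$ and $\varphi'(t)=1$ otherwise. Then $1\le\varphi'\le\kappa$ and $\varphi(1)-\varphi(-1)\le2+HR\le3$. All agents use the loss
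\begin{equation}
Q(w;x)=\delta\varrho\sum_{j=1}^M\int_0^{w_j}\big(\varphi^{-1}(t/\varrho)-x_j\big)\,dt.
\end{equation}
Its $j$th partial derivative depends only on $w_j$ and has slope in $[\nu,\delta]$, so Assumption \ref{ass:fct} holds. An agent with sample $x$ has a minimizer with coordinates $\varrho\varphi(x_j)$, while
\[
w^o_j=\varrho\,\varphi\big(q(U_j+W_j)\big).
\]
All these arguments of $\varphi$ lie in $[-1,1]$. The drift is therefore at most $3\varrho\sqrt M=\xi$, and Assumption \ref{ass:mod} holds.

\emph{Step 4: The centroid.} Write $\w_c=\bm a_1+\bm a_2$, where $\bm a_1$ collects the outputs of group 1 and $\bm a_2$ collects the rest. Given $\Pi$, the pairs $(U,\bm a_1)$ and $(W,\bm a_2)$ are independent. Each of the four ways of choosing a primed or unprimed pair from each side thus has the law of the original run.

Add the $j$th coordinates of the four errors, with sign $+$ when both pairs are primed or both are unprimed, and sign $-$ otherwise. The outputs cancel exactly, and only the four values of $w_j^o$ remain. On $\mathcal E$, all four arguments of $\varphi$ lie in $[-R,R]$, where $\varphi$ is quadratic. The signed sum then has magnitude
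\begin{equation}
\varrho\,\frac H{2R}\,q^2|U_j-U_j'||W_j-W_j'|\ge\frac{\varrho HR}{8C_0^2}.
\end{equation}
Its second moment is at most $16\,\E\|\w_c-w^o\|^2/M$, where the expectation includes the prior. Hence
\begin{equation}
\E\|\w_c-w^o\|^2\ge\frac{M\varrho^2(HR)^2}C\ge\frac{\xi^2}C\min\{1,(\kappa-1)^2(qa)^2\}\ge\frac{\xi^2}C\min\{1,\kappa^2\eta\},
\end{equation}
by \eqref{eq:claim} and $\kappa\ge2$. Some collection in the support of the prior has at least this error. \qed

\end{document}
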